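\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{array,booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sphere}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nz}[1]{\lVert #1\rVert_{\Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{Rotary Self-Attention on the Sphere:\\
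Optimal Consensus Rates, Nonresonant Spectra,\\ and Stable Twisted States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For spherical self-attention with rotary position embeddings (RoPE) at inverse
temperature $\beta$, Ye proved that $n$ tokens reach consensus at rate
$2/(1+(n-1)\e^{2\beta})$ if they are pairwise non-obtuse or lie in an open
semicircle. We raise this rate to $1-\tanh\beta$, which does not depend on $n$,
and extend it to every open hemisphere in every dimension and to finite
residual steps. The new rate is optimal for every even $n$. For the local rate
we prove a Bessel-aliasing formula for arbitrary frequencies, with relative
error bounds. This settles the dense-phase and nonresonant-chain problems left
open by Ye. On a resonant ring with $L$ phases, the gap is asymptotic to
$1/(2\beta)$ exactly when $L/\sqrt\beta\to\infty$. On a nonresonant chain, the
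corresponding law holds for all $n\gg\beta^{\sigma/2}$ exactly when the
frequencies are Diophantine with exponent $\sigma$. Finally, a restriction on
the initial data is necessary even if null sets are ignored. In every even
dimension $d$ there is a RoPE system of $3d/2$ tokens for which an open set of
initial states converges to non-consensus equilibria. On the circle this
happens inside any arc longer than a semicircle.
\end{abstract}

\section{Introduction}

A deep stack of normalized attention layers \cite{vaswani} can be modeled as a
flow of interacting particles on a sphere \cite{glpr}. With identity weight
matrices and no positional encoding, this is a gradient flow, and almost every
initial state converges to consensus \cite{markdahl,crmb,pry}. Rotary position
embeddings \cite{su} rotate queries and keys but leave values unchanged.
Ye \cite{ye} formulated the resulting spherical flow and showed that its
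natural energy need not be monotone.

Ye obtained two kinds of consensus rate. The local rate is the spectral gap of
a Markov matrix, computed there on single-frequency resonant rings. Its
behavior for dense phases and for nonresonant frequencies was left open. The
nonlinear rate holds for pairwise non-obtuse tokens and for open semicircles.
It equals $2\underline a$, where
$\underline a=(1+(n-1)\e^{2\beta})^{-1}$ is the least possible attention
weight, so it vanishes as the context grows.

The loss in $n$ comes from keeping one entry of each attention row. Using
whole rows, we show that all attention averages lie in a single ball that is
smaller by the factor $\tanh\beta$ than a ball containing the inputs. For the
radius $\varrho$ of the smallest spherical cap containing the tokens, this
leads to
\[
\tan\varrho(t)\le\e^{-(1-\tanh\beta)t}\tan\varrho(0)
\qquad\text{whenever }\varrho(0)<\pi/2 .
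\]
Our results are the following.

\begin{enumerate}[leftmargin=2em]
\item We prove this inequality, its finite-step version, and its optimality
(Theorem~\ref{thm:contraction} and Proposition~\ref{prop:optimal}). The exponent
is at least $n/2$ times that of \cite[Theorems 6.2 and 6.3]{ye}, and the region
contains both regions treated there.
\item We compare the entire consensus spectrum with a Bessel-aliasing spectrum
on a subgroup of the phase torus (Theorem~\ref{thm:comparison}). This gives the
long-context spectrum for all frequencies and answers both asymptotic
questions of \cite[Section 9]{ye} with necessary and sufficient conditions
(Corollary~\ref{cor:dense} and Theorem~\ref{thm:diophantine}).
\item We construct stable non-consensus equilibria in every even dimension
(Proposition~\ref{prop:circle} and Theorem~\ref{thm:stable}). Thus the
almost-global consensus theorem for attention without positions is false for
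RoPE.
\end{enumerate}

Sections~\ref{sec:spectra}--\ref{sec:stable} contain the statements, and the
appendices contain the proofs. Qualitative consensus in an open hemisphere and
the role of $\tanh\beta$ for linear positive operators are both known. The next
section separates these ingredients from what is proved here.

\section{Related work and contribution boundary}

\paragraph{Consensus in caps and hemispheres.}
The cone-collapse lemma of Geshkovski, Letrouit, Polyanskiy, and Rigollet
\cite[Lemma 6.4]{glpr} gives exponential consensus in an open hemisphere, at a
rate that depends on the initial state and deteriorates with $n$. See
\cite{lifting} for hemispherical consensus on general graphs. Chen, Lin,
Polyanskiy, and Rigollet \cite[Theorem 2.3]{clpr} obtain a rate independent of
$n$ for unnormalized attention without positions. They use its gradient
structure and assume $10(1+\sqrt\beta)\tan\varrho\le1$. Birkhoff and Hopf
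\cite{birkhoff,hopf} proved that $\tanh\beta$ bounds the contraction ratio of a
positive matrix with entries in $[\e^{-\beta},\e^\beta]$. Our
Lemma~\ref{lem:ball} is an enclosing-ball version of their estimate. The new
point is that the constant holds without loss for the nonlinear dynamics on
the whole open hemisphere.

\begin{table}[ht]
\centering
\caption{Nonlinear consensus estimates for spherical attention.}
\small
\begin{tabular}{@{}P{0.19\linewidth}P{0.19\linewidth}P{0.27\linewidth}P{0.26\linewidth}@{}}
\toprule
Work & Model & Initial region & Rate\\
\midrule
Geshkovski et al.\ \cite{glpr} & No positions & Open hemisphere
& Depends on $n$ and the data\\
Chen et al.\ \cite{clpr} & No positions, unnormalized
& $10(1+\sqrt\beta)\tan\varrho\le1$ & Independent of $n$\\
Ye \cite{ye} & RoPE & Pairwise non-obtuse, or open semicircle
& $2/(1+(n-1)\e^{2\beta})$\\
This paper & RoPE, flow and finite steps & Open hemisphere
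& $2/(1+\e^{2\beta})$ for the flow; optimal\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Spectra of sampled kernels.}
The Bessel-aliasing formula for one resonant frequency is
\cite[Theorem 5.1]{ye}. Comparing discrete and continuous Dirichlet forms by
transporting mass over short distances is a method of Burago, Ivanov, and
Kurylev \cite{bik} and of Garc\'ia Trillos, Gerlach, Hein, and Slep\v cev
\cite{gghs}. We adapt it to compare two kernels at nearby temperatures. The
small-divisor sum in Appendix~\ref{app:dio} is estimated as in R\"ussmann
\cite{russmann}.

\paragraph{Obstructions to consensus.}
Stable twisted states are classical for oscillators on sparse rings
\cite{wsg}. On spheres of dimension at least two, fixed symmetric weights on a
connected graph give almost-global consensus \cite{markdahl}, whereas directed
weights can produce attracting rotations \cite{sidorenko}. Imaizumi, Koyama,
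Isobe, and Hayashi \cite{imaizumi} find non-collapsed maximizers of the RoPE
energy. The gradient flow of that energy rotates the values too, so it differs
from the flow studied here. For the present flow, the non-consensus twisted
equilibria analyzed in \cite{ye} are all unstable.

\section{RoPE spherical self-attention}

We use the model of \cite{ye}. Let $n\ge2$ and $d=2r$, and identify $\R^d$ with
$\CC^r$, keeping the real inner product. For $\omega\in\R^r$, the rotation $R_p$
multiplies the $\ell$th complex coordinate by $\e^{\ii\omega_\ell p}$. Tokens
$x_i\in\Sphere^{d-1}$ at positions $p_i\in\R$ determine, for $\beta\ge0$,
\[
W_{ij}=\e^{\beta\ip{R_{p_i}x_i}{R_{p_j}x_j}},\qquad
Z_i=\sum_jW_{ij},\qquad A_{ij}=\frac{W_{ij}}{Z_i},\qquad
y_i=\sum_jA_{ij}x_j .
\]
The residual layer with step $h$ and its continuous-time limit are
\begin{align}
x_i^+&=\frac{x_i+hy_i}{|x_i+hy_i|},\label{eq:step}\\
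\dot x_i&=y_i-\ip{x_i}{y_i}x_i.\label{eq:flow}
\end{align}

At a consensus point $x^\star$, put $a_\ell=|x^\star_\ell|^2$ and
$a_{\max}=\max_\ell a_\ell$. By \cite[Proposition 4.1, Theorems 4.3 and
5.2]{ye}, the linearization of \eqref{eq:flow} is
$(A^\star-I)\otimes I_{d-1}$, where $A^\star$ is the row normalization of
\[
W^\star_{ij}=\exp\Bigl(\beta\sum_\ell a_\ell\cos\omega_\ell(p_i-p_j)\Bigr),
\]
and the eigenvalues of $A^\star$ satisfy
$1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$. The local consensus rate is
$\gamma=1-\lambda_2$.

\section{Consensus spectra beyond resonant rings}
\label{sec:spectra}

In this section $\beta>0$. Let $\TT^r=(\R/2\pi\Z)^r$, and define the phases
$\theta_i=p_i\omega\in\TT^r$ and the pseudometric
\[
D_a(\theta,\theta')^2=\sum_\ell a_\ell
\bigl|\e^{\ii\theta_\ell}-\e^{\ii\theta'_\ell}\bigr|^2 ,
\qquad\text{so that}\qquad
W^\star_{ij}=\e^\beta\e^{-\beta D_a(\theta_i,\theta_j)^2/2}.
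\]
Let $G\subset\TT^r$ be a closed subgroup with normalized Haar measure and
annihilator $\Lambda\subset\Z^r$. With $I_k$ the modified Bessel functions,
consider the quotients
\begin{equation}
\frac{\sum_{m\in k+\Lambda}\prod_\ell I_{m_\ell}(\beta a_\ell)}
     {\sum_{m\in\Lambda}\prod_\ell I_{m_\ell}(\beta a_\ell)},
\qquad k\in\Z^r/\Lambda .
\label{eq:bessel}
\end{equation}
Let $\mu_j(\beta)$ be the $j$th largest of them, padded with zeros if $G$ is
finite. Also put
\[
g(t)=1-\frac{I_1(t)}{I_0(t)},\qquad g(t)\sim\frac1{2t}\quad(t\to\infty).
\]
Call the phases an \emph{$\varepsilon$-sample of $G$} if there are probability
densities $f_1,\dots,f_n$ on $G$ such that, almost everywhere,
\[
f_i(\theta)=0\ \text{ when }D_a(\theta,\theta_i)>\frac{\varepsilon}{\sqrt\beta},
\qquad
\Bigl|\frac1n\sum_if_i-1\Bigr|\le\varepsilon .
\]

\begin{theorem}[Bessel aliasing with relative error]
\label{thm:comparison}
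If the phases are an $\varepsilon$-sample of $G$ with $0<\varepsilon\le1/2$,
then for $1\le j\le n$,
\begin{equation}
\e^{-(10+2r)\varepsilon}\bigl[1-\mu_j((1+\varepsilon)\beta)\bigr]
\le1-\lambda_j\le
\e^{(10+2r)\varepsilon}\bigl[1-\mu_j(\beta/(1+\varepsilon))\bigr].
\label{eq:comparison}
\end{equation}
If $G=\TT^r$, then with an absolute constant $C$,
\begin{equation}
\Bigl|\log\frac{\gamma}{g(\beta a_{\max})}\Bigr|\le Cr\varepsilon .
\label{eq:fulltorus}
\end{equation}
\end{theorem}

The error is relative, so the estimate remains useful when the gap tends to
zero. We call $\omega$ \emph{nonresonant} if $k\cdot\omega\notin2\pi\Z$ for all
nonzero $k\in\Z^r$.

\begin{corollary}[Long-context spectrum for arbitrary frequencies]
\label{cor:long}
Fix $\omega$, $a$, and $\beta$, take positions $0,\dots,n-1$, and let
$\Lambda=\{k:k\cdot\omega\in2\pi\Z\}$. Then $\lambda_j\to\mu_j(\beta)$ as
$n\to\infty$, for every $j$. For nonresonant $\omega$,
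$\gamma\to g(\beta a_{\max})$.
\end{corollary}

\begin{corollary}[Exact dense-phase criterion]
\label{cor:dense}
Let $d=2$, take positions $0,\dots,n-1$, and let $\omega=2\pi m/n$ with
$m\in\Z$ and $L=n/\gcd(m,n)$. If $L\ge2\pi\sqrt\beta$, then
\[
\gamma=g(\beta)\bigl(1+O(\sqrt\beta/L)\bigr)
\]
with an absolute constant. Along any sequence with $\beta\to\infty$, one has
$2\beta\gamma\to1$ if and only if $L/\sqrt\beta\to\infty$.
\end{corollary}

For nonresonant chains, the required context length depends on the arithmetic
of the frequencies. Write $\nz{\cdot}$ for the distance to the nearest integer.

\begin{theorem}[Exact Diophantine criterion]
\label{thm:diophantine}
Let $\omega=2\pi\alpha$ be nonresonant, take positions $0,\dots,n-1$, and fix
$a$ with all $a_\ell>0$. For each $\sigma>0$ the following are equivalent.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\inf_{k\in\Z^r\setminus\{0\}}|k|^\sigma\nz{k\cdot\alpha}>0$.
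\item $2\beta a_{\max}\gamma\to1$ along every sequence with $\beta\to\infty$ and
$n/\beta^{\sigma/2}\to\infty$.
\end{enumerate}
Under (i) there is $C=C(\alpha,\sigma)$ such that, for $\beta\ge1$ and
$n\ge C\beta^{\sigma/2}$,
\begin{equation}
\Bigl|\frac{\gamma}{g(\beta a_{\max})}-1\Bigr|
\le C\Bigl(\frac{\beta^{\sigma/2}}n\Bigr)^{1/(\sigma+1)} .
\label{eq:dio}
\end{equation}
If (i) fails, then $\beta\gamma\to0$ along some sequence as in (ii).
\end{theorem}

Condition (i) holds for almost every $\alpha$ when $\sigma>r$, for badly
approximable $\alpha$ when $\sigma=r$, and for no $\alpha$ when $\sigma<r$. For
typical frequencies the critical exponent of $\beta$ in the context length is
therefore $d/4$.

\section{Optimal contraction in a hemisphere}
\label{sec:global}

Positions and frequencies are now arbitrary. Set
\[
\varrho(x)=\min_{w\in\Sphere^{d-1}}\max_i d_{\Sphere}(x_i,w),
\qquad
\kappa=1-\tanh\beta=\frac2{1+\e^{2\beta}},
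\]
where $d_{\Sphere}$ is geodesic distance, and write $\varrho(t)=\varrho(x(t))$.
The tokens lie in an open hemisphere exactly when $\varrho<\pi/2$.

\begin{theorem}[Contraction independent of context length]
\label{thm:contraction}
If $\varrho(x)<\pi/2$ and $0<h\le1$, the layer \eqref{eq:step} satisfies
\begin{equation}
\tan\varrho(x^+)\le\Bigl(1-\frac{\kappa h}{1+h}\Bigr)\tan\varrho(x).
\label{eq:stepbound}
\end{equation}
If $\varrho(0)<\pi/2$, all tokens of the flow \eqref{eq:flow} converge to one
point $x_\infty$, and for all $t\ge0$,
\begin{equation}
\tan\varrho(t)\le\e^{-\kappa t}\tan\varrho(0),
\qquad
d_{\Sphere}(x_i(t),x_\infty)\le2\e^{-\kappa t}\tan\varrho(0).
\label{eq:flowbound}
\end{equation}
\end{theorem}

The only property of the weights used in the proof is
$\e^{-\beta}\le W_{ij}\le\e^\beta$. The theorem therefore also covers learned,
nonsymmetric scores bounded by one.

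In an open semicircle, $\varrho$ is half the diameter. There
\eqref{eq:flowbound} is the half-angle bound of \cite[Theorem 6.3]{ye} with
$2\underline a$ replaced by $\kappa$, and
\[
\frac{\kappa}{2\underline a}=\frac{1+(n-1)\e^{2\beta}}{1+\e^{2\beta}}\ge\frac n2 .
\]
The factor $1/\underline a$ in the tail bound of \cite[Corollary 6.5]{ye} is
replaced by $2$.

\begin{proposition}[Optimality]
\label{prop:optimal}
Fix even $n$ and $d$, $\beta\ge0$, and $\varrho_0\in(0,\pi/2)$. There is a RoPE
system and a state of radius $\varrho_0$ for which \eqref{eq:stepbound} is an
equality. There is also a RoPE system with consecutive positions and a solution
with $\varrho(0)=\varrho_0$ and $t^{-1}\log\tan\varrho(t)\to-\kappa$.
\end{proposition}

\begin{corollary}[Initial regions and the local rate]
\label{cor:regions}
The flow \eqref{eq:flow} has the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
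\item If all initial inner products are at least $c_0\ge0$, the geodesic
diameter $D(t)$ satisfies
\[
\tan\frac{D(t)}2\le\sqrt{\frac{(n-1)(1-c_0)}{1+(n-1)c_0}}\;\e^{-\kappa t}.
\]
\item If the tokens start in a closed hemisphere and are not all on its
boundary, then $\varrho(t)=O(\e^{-\kappa t})$. For $n\le d$ this covers almost
every initial state.
\item In all these cases $\limsup_{t\to\infty}t^{-1}\log\varrho(t)\le-\gamma$,
where $\gamma$ is the gap at $x_\infty$.
\end{enumerate}
\end{corollary}

For pairwise non-obtuse data, the guaranteed time to reach
$\tan(D/2)\le\varepsilon$ thus falls from order
$n\e^{2\beta}\log(1/\varepsilon)$ to order $\e^{2\beta}\log(n/\varepsilon)$.

\section{Stable twisted states and failure of almost-global consensus}
\label{sec:stable}

Antipodal equilibria show that Theorem~\ref{thm:contraction} cannot include all
states with $\varrho=\pi/2$ \cite[Proposition 6.4]{ye}. These form a null set,
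so they leave open whether almost every state reaches consensus. The next two
results give open sets of states that do not.

\begin{proposition}[Stable twisted states just beyond a semicircle]
\label{prop:circle}
Let $d=2$ and $n=3$, with positions $j=-1,0,1$, and fix
$\vartheta\in(\pi/2,2\pi/3]$. For all large $\beta$ there is a frequency
$\omega$ for which $x_j=\e^{\ii j\vartheta}$ is an equilibrium that is
exponentially stable modulo rotation. For $\vartheta=2\pi/3$ one can take the
resonant frequency $\omega=2\pi/3$ and any $\beta>2/3$.
\end{proposition}

This state has $\varrho\le\vartheta$. Hence $\pi/2$ cannot be replaced by a
larger constant in Theorem~\ref{thm:contraction}, even if the conclusion is
weakened to consensus from almost every state.

In higher dimensions a twisted circle can slip off its great circle. We
prevent this by placing one triangle in each rotation plane and choosing the
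positions so that the triangles stabilize one another. Let
$\zeta=\e^{2\pi\ii/3}$, let $e_1,\dots,e_r$ be the standard basis of $\CC^r$,
and define
\begin{equation}
x^\triangle_{\ell j}=\zeta^je_\ell,\qquad1\le\ell\le r,\quad j\in\{0,1,2\}.
\label{eq:triangles}
\end{equation}

\begin{theorem}[Stable non-consensus states in every even dimension]
\label{thm:stable}
For each even $d$ there is $\beta_0$ with the following property. Let
$n=3d/2$, let $\beta\ge\beta_0$, let $\omega$ be nonresonant, and let
$\mathcal U$ be a neighborhood of $x^\triangle$. Then there are distinct integer
positions and a neighborhood of $x^\triangle$ from which every solution of
\eqref{eq:flow} stays in $\mathcal U$ and converges exponentially to an
equilibrium in $\mathcal U$.
\end{theorem}

For small $\mathcal U$ the limiting tokens span $\R^d$, so they are not in
consensus. The state $x^\triangle$ lies in the cap of radius
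$\pi/2+\arcsin(1/\sqrt{2d})$ about $r^{-1/2}\sum_\ell e_\ell$. Consensus can
therefore fail on an open set within $O(d^{-1/2})$ of a hemisphere.

\section{Limitations and open problems}

All results assume identity values and unmasked attention. The optimality of
$\kappa$ is a worst-case statement over positions and frequencies, and for a
fixed odd $n$ a somewhat larger constant may be possible.

For $d\ge4$, Theorem~\ref{thm:stable} uses specially chosen positions, and we do
not estimate $\beta_0$. We do not know whether stable non-consensus states exist
for consecutive positions with the standard frequency schedule. The least
number of tokens for which almost-global consensus can fail lies between $d+1$
and $3d/2$, by Corollary~\ref{cor:regions} and Theorem~\ref{thm:stable}. These
bounds agree only for $d=2$. We also leave open whether almost-global consensus
holds below a positive inverse temperature independent of $n$.

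\section{Conclusion}

In an open hemisphere, RoPE can slow consensus to the rate $1-\tanh\beta$ and
no further, whatever the dimension and context length. For long contexts the
local rate is given by a Bessel quotient, and the Diophantine type of the
frequencies determines how long the context must be at large $\beta$. Outside
a hemisphere, rotating only queries and keys is enough to create stable
non-consensus states in every even dimension.

\appendix
\numberwithin{equation}{section}

\section{Spectral proofs}

\subsection{Comparison of kernels}

Write $w_\beta(\theta)=\e^{-\beta D_a(\theta,0)^2/2}$. The generating function
of the Bessel functions gives
\begin{equation}
w_\beta(\theta)=\sum_{m\in\Z^r}\widehat w_\beta(m)\e^{\ii m\cdot\theta},
\qquad
\widehat w_\beta(m)=\prod_\ell\e^{-\beta a_\ell}I_{m_\ell}(\beta a_\ell)\ge0 .
\label{eq:fourier}
\end{equation}

\begin{lemma}[Change of temperature]
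\label{lem:doubling}
Let $\Phi(\beta)=\int_Gw_\beta$ and
$S(\beta)=\sum_{i,j}w_\beta(\theta_i-\theta_j)$. Both $\beta^r\Phi(\beta)$ and
$\beta^rS(\beta)$ are nondecreasing.
\end{lemma}

\begin{proof}
We have $\Phi=\sum_{m\in\Lambda}\widehat w_\beta(m)$ and
$S=\sum_m\widehat w_\beta(m)|\sum_j\e^{\ii m\cdot\theta_j}|^2$. It suffices to
show that $t\e^{-t}I_k(t)$ is nondecreasing for each integer $k$; factors with
$a_\ell=0$ are constant in $\beta$. This follows if $y=tI_k'/I_k$ satisfies
$y>t-1$ for all $t>0$. Since $y>0$, the inequality holds for $t\le1$. Bessel's
equation reads $ty'=t^2+k^2-y^2$. At a first point $t>1$ with $y=t-1$ we would
have $y'\le1$, but also $ty'\ge2t-1>t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Put $f=n^{-1}\sum_if_i$ and $\beta_\pm=(1+\varepsilon)^{\pm1}\beta$. On
$\{1,\dots,n\}\times G$ take the probability measure
$\nu(i,\dd\theta)=n^{-1}f_i(\theta)\dd\theta$. For $z=(i,\theta)$ and
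$z'=(i',\theta')$ define three symmetric kernels,
\[
K_0(z,z')=w_\beta(\theta_i-\theta_{i'}),\qquad
K_\pm(z,z')=\frac{w_{\beta_\pm}(\theta-\theta')}{f(\theta)f(\theta')} .
\]
Row normalization turns each into a compact reversible Markov operator. The
operator for $K_0$ takes the conditional expectation given $i$ and then applies
$A^\star$, so it has the same nonzero eigenvalues as $A^\star$. The operator for
$K_\pm$ takes the conditional expectation given $\theta$ and then convolves on
$G$ with $w_{\beta_\pm}/\Phi(\beta_\pm)$. The characters of $G$ are indexed by
$\Z^r/\Lambda$, so by \eqref{eq:fourier} its nonzero eigenvalues are the nonzero
quotients \eqref{eq:bessel} at $\beta_\pm$.

For $s\in\{0,+,-\}$ let
\[
\mathcal E_s(u)=\frac12\iint K_s(z,z')|u(z)-u(z')|^2\dd\nu\,\dd\nu,
\qquad
\mathcal N_s(u)=\iint K_s(z,z')|u(z)|^2\dd\nu\,\dd\nu .
\]
All three operators are positive semidefinite. Hence the $j$th min--max value
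of $\mathcal E_s/\mathcal N_s$ on $L^2(\nu)$ is $1-\lambda_j$ for $s=0$ and
$1-\mu_j(\beta_\pm)$ for $s=\pm$.

Almost surely, $D=D_a(\theta_i,\theta_{i'})$ and $D'=D_a(\theta,\theta')$ differ
by at most $2\varepsilon/\sqrt\beta$. Therefore
\[
D^2\le(1+\varepsilon)D'^2+\frac{4\varepsilon(1+\varepsilon)}\beta ,
\]
and the same holds with $D$ and $D'$ exchanged. This gives
\[
\e^{-3\varepsilon}w_{\beta_+}(\theta-\theta')\le K_0\le
\e^{2\varepsilon}w_{\beta_-}(\theta-\theta').
\]
Since $\e^{-3\varepsilon}\le f(\theta)f(\theta')\le\e^{2\varepsilon}$, we obtain
$\e^{-6\varepsilon}K_+\le K_0\le\e^{4\varepsilon}K_-$. Moreover
$\mathcal N_\pm(u)=\Phi(\beta_\pm)\int|u|^2f^{-1}\dd\nu$, so
Lemma~\ref{lem:doubling} yields
$\mathcal N_-\le(1+\varepsilon)^{2r}\mathcal N_+$. Consequently
\[
\e^{-(10+2r)\varepsilon}\frac{\mathcal E_+}{\mathcal N_+}
\le\frac{\mathcal E_0}{\mathcal N_0}
\le\e^{(10+2r)\varepsilon}\frac{\mathcal E_-}{\mathcal N_-},
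\]
and the min--max principle proves \eqref{eq:comparison}.

Now let $G=\TT^r$. Under the law on the circle proportional to
$\e^{t\cos\phi}$, the mean and variance of $1-\cos\phi$ are $g(t)$ and $-g'(t)$.
Thus $g$ decreases. The function $t|g'(t)|/g(t)$ is continuous on $[0,\infty)$
and tends to $1$ by Laplace's method, so it is bounded. The quotients
\eqref{eq:bessel} are $\prod_\ell I_{k_\ell}(\beta a_\ell)/I_0(\beta a_\ell)$,
and $I_k$ is nonincreasing in $|k|$. Hence $1-\mu_2(\beta)=g(\beta a_{\max})$.
Replacing $\beta$ by $\beta_\pm$ changes its logarithm by $O(\varepsilon)$,
which proves \eqref{eq:fulltorus}.
\end{proof}

\subsection{Long contexts and dense rings}

\begin{proof}[Proof of Corollary~\ref{cor:long}]
The closure $G$ of $\Z\omega$ has annihilator $\Lambda$. Fix $\varepsilon$ and a
continuous probability density $F$ on $G$ supported where
$D_a(\cdot,0)\le\varepsilon/\sqrt\beta$. By Weyl's equidistribution theorem,
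$n^{-1}\sum_{j<n}F(\cdot-j\omega)\to1$ uniformly on $G$. The phases are
therefore an $\varepsilon$-sample for all large $n$. Apply
\eqref{eq:comparison}, then let $\varepsilon\to0$. Each $\mu_j$ is continuous in
$\beta$ because the convolution operator is norm continuous.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
Each of the $L$ equally spaced phases occurs $n/L$ times. Uniform densities on
arcs of length $2\pi/L$ centered at the phases show that they are an
$\varepsilon$-sample of $\TT$ with $\varepsilon=\pi\sqrt\beta/L$. Thus
\eqref{eq:fulltorus} gives the error bound and the sufficiency of
$L/\sqrt\beta\to\infty$.

If this condition fails, pass to a subsequence with
$2\pi^2\beta/L^2\to b\in(0,\infty]$. For $L=1$ we have $\gamma=1$, so assume
$L\ge2$. Then $(\e^{\ii\theta_j})_j$ is a nonconstant eigenvector, and
\[
\gamma\le\frac{\sum_k\Delta_k\e^{-\beta\Delta_k}}{\sum_k\e^{-\beta\Delta_k}},
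\qquad
\frac{8k^2}{L^2}\le\Delta_k:=1-\cos\frac{2\pi k}L\le\frac{2\pi^2k^2}{L^2},
\]
where $-L/2<k\le L/2$. If $b=\infty$, this gives $\beta\gamma\to0$. Otherwise
$L\to\infty$, and dominated convergence gives
\[
\limsup2\beta\gamma\le-2b(\log\Theta)'(b),\qquad
\Theta(b)=\sum_{k\in\Z}\e^{-bk^2}.
\]
By Poisson summation $\Theta(b)=\sqrt{\pi/b}\,\Theta(\pi^2/b)$. The last factor
has positive derivative in $b$, so $-2b(\log\Theta)'(b)<1$.
\end{proof}

\subsection{Nonresonant chains}
\label{app:dio}

\begin{proof}[Proof of Theorem~\ref{thm:diophantine}]
\emph{Sufficiency.} Assume (i); constants may depend on $\alpha$ and $\sigma$.
For $K\ge1$, the points $k\cdot\alpha$ with $|k|\le K$, including $0$, are
separated by at least $cK^{-\sigma}$ in $\R/\Z$. Ordering them by distance from
$0$ gives
\begin{equation}
\sum_{0<|k|\le K}\nz{k\cdot\alpha}^{-2}\le CK^{2\sigma}.
\label{eq:divisors}
\end{equation}
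Let $\beta\ge1$, $2/n\le\varepsilon\le1/2$, and $s=\varepsilon/\sqrt\beta$.
Rescaling a fixed smooth bump gives a probability density $F$ on $\TT^r$,
supported in the Euclidean ball of radius $s$, with
$|\widehat F(k)|\le C(1+s|k|)^{-2\sigma-1}$. On that ball $D_a(\cdot,0)\le s$.
Summing \eqref{eq:divisors} over dyadic shells yields
\[
\sum_{k\ne0}|\widehat F(k)|\,\nz{k\cdot\alpha}^{-2}\le Cs^{-2\sigma}.
\]

To handle the ends of the chain, put
$H=\lfloor\varepsilon n/2\rfloor\ge\varepsilon n/4$ and define sequences on $\Z$
by
\[
b^+=H^{-1}\mathbf1_{[0,H-1]}*\mathbf1_{[1-H,n-1]},\qquad
b^-=H^{-1}\mathbf1_{[0,H-1]}*\mathbf1_{[0,n-H]} .
\]
Then $b^-\le\mathbf1_{[0,n-1]}\le b^+$ and $\sum_jb^\pm_j=n\pm(H-1)$. Two
geometric sums give
$|\sum_jb^\pm_j\e^{2\pi\ii j\xi}|\le(4H\nz{\xi}^2)^{-1}$. Since $F\ge0$, the
sum $\sum_{j=0}^{n-1}F(\theta-j\omega)$ lies between the two sums
$\sum_jb_j^\pm F(\theta-j\omega)$. Expanding these in Fourier series, we find
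\[
\Bigl|\frac1n\sum_{j=0}^{n-1}F(\theta-j\omega)-1\Bigr|
\le\frac\varepsilon2+\frac{C\beta^\sigma}{\varepsilon^{2\sigma+1}n^2}.
\]
Take $\varepsilon=C_1(\beta^{\sigma/2}/n)^{1/(\sigma+1)}$ with $C_1\ge2$ large.
Then $\varepsilon\ge2/n$, the right side is at most $\varepsilon$, and
$\varepsilon\le1/2$ once $n/\beta^{\sigma/2}$ is large. The phases are an
$\varepsilon$-sample of $\TT^r$, so \eqref{eq:fulltorus} gives \eqref{eq:dio}
and (ii).

\emph{Necessity.} If (i) fails, there is a sequence of nonzero $k$ with
$\eta=|k|^\sigma\nz{k\cdot\alpha}\to0$. Nonresonance forces $\eta>0$ and
$|k|\to\infty$. We may assume that $k/|k|$ converges. Choose
$\epsilon\equiv k\cdot\alpha\pmod1$ with $|\epsilon|=\nz{k\cdot\alpha}$, and set
\[
n=\Bigl\lfloor\frac1{2|\epsilon|}\Bigr\rfloor,\qquad
\beta=|k|^2\eta^{-1/\sigma}.
\]
Then $n/\beta^{\sigma/2}\sim\eta^{-1/2}/2\to\infty$ and
$\beta/|k|^2\to\infty$.

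Fix $\delta>0$. Minkowski's theorem, applied to a cylinder around the limiting
direction, gives fixed $m\in\Z^r\setminus\{0\}$ and $t\in\R$ with
$|m-tk/|k||\le\delta$ eventually. We use the test vector
\[
u_j=\e^{2\pi\ii j\xi},\qquad\xi=m\cdot\alpha-\frac{t\epsilon}{|k|}.
\]
Draw a pair $(i,j)$ with probability proportional to $W^\star_{ij}$, and put
$h=i-j$. The variational formula for the gap gives
\begin{equation}
\gamma\,\bigl(1-|\EE u_j|^2\bigr)\le\tfrac12\EE|u_i-u_j|^2
\le2\pi^2\,\EE\nz{h\xi}^2 .
\label{eq:rayleigh}
\end{equation}

We first show that $\EE u_j\to0$. Put $q_l=w_\beta(l\omega)$ and
$Q_j=\sum_{i=0}^{n-1}q_{j-i}$, so that $S=S(\beta)=\sum_jQ_j$. Then
$Q_0=Q_{n-1}$ and $Q_{j+1}-Q_j=q_{j+1}-q_{n-1-j}$. Summation by parts gives
\[
|1-\e^{2\pi\ii\xi}|\,\Bigl|\sum_jQ_ju_j\Bigr|\le4Q_0 .
\]
We have $q_l\le q_0=1$ and $S\ge\sum_{l=0}^{n-1}(n-l)q_l\ge n$. Splitting
according to whether $n-l<\sqrt n$ yields
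$Q_0\le\sqrt n+S/\sqrt n\le2S/\sqrt n$. Since $\xi\to m\cdot\alpha\notin\Z$, it
follows that $\EE u_j\to0$.

Next let $y\in[-1/2,1/2]^r$ represent $h\alpha$ modulo $\Z^r$. The number
$N=k\cdot y-h\epsilon$ is an integer, and
\[
h\xi\equiv\Bigl(m-\frac{tk}{|k|}\Bigr)\cdot y+\frac{tN}{|k|}\pmod1 .
\]
Because $|h\epsilon|\le1/2$, the event $N\ne0$ implies
$|k||y|\ge|N|/2\ge1/2$. With $Y=\beta|y|^2$ we obtain
\[
\beta\nz{h\xi}^2\le2\delta^2Y+8t^2Y\,\mathbf1_{\{Y\ge\beta/(4|k|^2)\}} .
\]
Let $a_{\min}=\min_\ell a_\ell>0$. Since $D_a(h\omega,0)^2\ge16a_{\min}|y|^2$,
Lemma~\ref{lem:doubling} gives
\[
\EE\,\e^{4a_{\min}Y}\le\frac{S(\beta/2)}{S(\beta)}\le2^r .
\]
So $\EE Y$ is bounded, and the expectation of the term with the indicator tends
to zero. By \eqref{eq:rayleigh}, $\limsup\beta\gamma\le C\delta^2$, where $C$
depends only on $r$ and $a$. The sequence $(n,\beta)$ does not depend on
$\delta$, so $\beta\gamma\to0$.
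\end{proof}

\section{Proofs of the global geometric estimates}

Throughout this appendix $\tau=\tanh\beta$.

\subsection{Two enclosure lemmas}

\begin{lemma}[One ball contains all attention averages]
\label{lem:ball}
Let $v_1,\dots,v_n$ be vectors of norm at most $s>0$, with arithmetic mean
$\bar v$. For every row $i$,
\[
\Bigl|\sum_jA_{ij}v_j-(1-\tau^2)\bar v\Bigr|\le\tau s .
\]
\end{lemma}

\begin{proof}
Fix a unit vector $e$. Put $u_j=\ip{v_j}{e}/s\in[-1,1]$, let $m$ be their mean,
and set $c=\tau+(1-\tau^2)m\ge-1$. It suffices to show that
$\sum_jA_{ij}u_j\le c$. This is clear if $c\ge1$. Otherwise $|u_j-c|\le1-cu_j$,
because
\[
(1-cu_j)^2-(u_j-c)^2=(1-c^2)(1-u_j^2)\ge0 .
\]
Since $W_{ij}/\cosh\beta\in[1-\tau,1+\tau]$,
\begin{align*}
\frac1n\sum_j\frac{W_{ij}}{\cosh\beta}(u_j-c)
&\le m-c+\frac\tau n\sum_j|u_j-c|\\
&\le m-c+\tau(1-cm)=-\tau(1-\tau^2)m^2\le0 .\qedhere
\end{align*}
\end{proof}

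\begin{lemma}[Recentering a cone]
\label{lem:cone}
Let $w$ be a unit vector, let $T>0$, and let $z\perp w$ satisfy $|z|\le T$. The
radial projection to the sphere of
\[
\mathcal K=\{tw+v:\ t\ge1,\ v\perp w,\ |v-z|\le T\}
\]
lies in a cap of radius $\arctan T$.
\end{lemma}

\begin{proof}
The ball of radius $T$ about $z$ contains $0$, so with $v$ it contains $v/t$ for
all $t\ge1$. Hence the quadratic form $Q(tw+v)=|v-tz|^2-T^2t^2$ is nonpositive
on $\mathcal K$. On a plane containing $z$ and $w$, its matrix in a suitable
orthonormal basis is
\[
\begin{pmatrix}1&-|z|\\-|z|&|z|^2-T^2\end{pmatrix},
\]
and on the orthogonal complement its matrix is the identity. The displayed
block has determinant $-T^2$ and an eigenvalue at least $1$. Its other
eigenvalue therefore lies in $[-T^2,0)$. Let $w'$ be a corresponding unit
eigenvector. For $y\in\mathcal K$,
\[
|y-\ip{y}{w'}w'|^2-T^2\ip{y}{w'}^2\le Q(y)\le0 .
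\]
As $0\notin\mathcal K$, the function $\ip{y}{w'}$ does not vanish on the convex
set $\mathcal K$, and so has constant sign there. The cap about $w'$ or $-w'$
has the required property.
\end{proof}

\subsection{Contraction and its optimality}

\begin{proof}[Proof of Theorem~\ref{thm:contraction}]
Assume $0<\varrho<\pi/2$, since consensus states are fixed. Let $w$ be the
center of a smallest cap, and write $x_j=c_jw+v_j$ with $v_j\perp w$. Then
$c_j\ge\cos\varrho$ and $|v_j|\le\sin\varrho$. The $w$-component of $x_i+hy_i$ is
at least $(1+h)\cos\varrho$. By Lemma~\ref{lem:ball}, its orthogonal component
lies within $(1+h\tau)\sin\varrho$ of $h(1-\tau^2)\bar v$. This center does not
depend on $i$, and its norm is at most $\sin\varrho$ because $h\le1$. After
division by $(1+h)\cos\varrho$, Lemma~\ref{lem:cone} applies with
\[
T=\frac{1+h\tau}{1+h}\tan\varrho ,
\]
and proves \eqref{eq:stepbound}.

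The time-$h$ flow differs from the layer \eqref{eq:step} by $O(h^2)$, and
$\varrho$ is $1$-Lipschitz for the maximum geodesic distance between
configurations. Thus the upper right Dini derivative satisfies
$D^+\tan\varrho\le-\kappa\tan\varrho$ as long as $\varrho<\pi/2$. In particular
$\varrho$ never reaches $\pi/2$, and integration gives the first bound in
\eqref{eq:flowbound}.

By \cite[Proposition 6.1]{ye}, $\min_i\ip{x_i}{w}$ is nondecreasing once it is
nonnegative. A smallest cap at time $t$ therefore contains all later tokens.
Its diameter is at most $2\varrho(t)\le2\tan\varrho(t)$, which gives the common
limit and the second bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
Let $x_j=\e^{\ii(-1)^j\varrho_0}e_1$ for $j=0,\dots,n-1$. This state has radius
$\varrho_0$. If $\omega_1=1$ and $p_j=\pi j-(-1)^j\varrho_0$, the scores are
$(-1)^{i-j}$. Hence $y_j=(\cos\varrho_0+\ii(-1)^j\tau\sin\varrho_0)e_1$, and
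\eqref{eq:stepbound} is an equality.

If instead $\omega_1=\pi$ and $p_j=j$, the flow preserves the form of the state.
The score is $1$ within a parity class and $-\cos2\varrho$ between the classes.
Thus
\[
\dot\varrho=-\frac{\sin2\varrho}{1+\e^{\beta(1+\cos2\varrho)}},
\qquad
\frac{\dd}{\dd t}\log\tan\varrho=-\frac2{1+\e^{\beta(1+\cos2\varrho)}}
\longrightarrow-\kappa .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regions}]
(i) Let $y=\sum_it_ix_i(0)$ be the point of least norm in the convex hull of the
initial tokens. Then $\ip{x_i(0)}{y}\ge|y|^2$ for all $i$, and
\[
|y|^2\ge c_0+(1-c_0)\sum_it_i^2\ge\frac{1+(n-1)c_0}n>0 .
\]
So $\cos\varrho(0)\ge|y|$. Now use \eqref{eq:flowbound} and $D\le2\varrho$.

(ii) Let $w$ be the pole. For a token on the boundary,
$\ip{\dot x_i}{w}=\sum_jA_{ij}\ip{x_j}{w}>0$ at time zero. All tokens thus lie
in the open hemisphere at small positive times. If $n\le d$, almost every state
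consists of linearly independent tokens, and then some vector has inner product
$1$ with each of them.

(iii) Let $\pi^\star$ be the stationary law of $A^\star$ at $x_\infty$, and put
$V=\sum_i\pi^\star_i|x_i-\sum_j\pi^\star_jx_j|^2$. This is comparable to
$\varrho^2$. The matrix $A-A^\star$ tends to zero and has zero row sums, and
$1-\ip{x_i}{y_i}=O(V)$. Hence $\dot x=(A^\star-I)x+o(\sqrt V)$. Reversibility of
$A^\star$ gives $\dot V\le-2(\gamma-o(1))V$.
\end{proof}

\section{Stability proofs}

\subsection{A robust stability criterion}

Replace the matrices $R_{p_i}$ by an arbitrary tuple $R=(R_1,\dots,R_n)$ of
rotations, and call the resulting vector field $F(x;R)$. Because $W$ is
symmetric, $F(x;R)$ belongs to the space
\[
E(x;R)=\Bigl\{\xi\text{ tangent at }x:\
\sum_iZ_i\bigl(x_i\xi_i^\top-\xi_ix_i^\top\bigr)=0\Bigr\}.
\]
Differentiating this identity at an equilibrium shows that the Jacobian has its
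range in $E$. We call a linear map \emph{Hurwitz} if all its eigenvalues have
negative real part. The next lemma is a form of the principle of linearized
stability for nonisolated equilibria.

\begin{lemma}[Stability under changes of state and rotations]
\label{lem:trap}
Suppose that $F(x^0;R^0)=0$ and that the Jacobian $J$ is Hurwitz on
$E(x^0;R^0)$. Let $\mathcal U$ be a neighborhood of $x^0$. If $(x(0),R)$ is close
enough to $(x^0,R^0)$, the solution stays in $\mathcal U$ and converges
exponentially to an equilibrium in $\mathcal U$.
\end{lemma}

\begin{proof}
Work in a chart at $x^0$. Choose an inner product and $c>0$ such that
$\ip{\xi}{J\xi}\le-2c|\xi|^2$ on $E(x^0;R^0)$. As $(x,R)\to(x^0,R^0)$, every limit
of unit vectors in $E(x;R)$ lies in $E(x^0;R^0)$. By compactness,
\[
\ip{\xi}{D_xF(x;R)\xi}\le-c|\xi|^2\qquad(\xi\in E(x;R))
\]
for all $R$ near $R^0$ and all $x$ in a closed ball about $x^0$. We may take this
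ball inside $\mathcal U$; call its radius $\delta$.

The velocity lies in $E(x;R)$ and satisfies $\ddot x=D_xF\,\dot x$. Hence
$|\dot x(t)|\le\e^{-ct}|\dot x(0)|$ while the solution is in the ball. For
$(x(0),R)$ near $(x^0,R^0)$ we have $|x(0)-x^0|+|\dot x(0)|/c<\delta$. The
solution then never leaves the ball, and it converges exponentially.
\end{proof}

\subsection{Three tokens on the circle}

\begin{proof}[Proof of Proposition~\ref{prop:circle}]
Write $\omega=-\vartheta-\psi$, so that the rotated tokens are
$\e^{-\ii j\psi}$. The middle token is stationary by symmetry. The outer tokens
are stationary when
$\e^{\beta\cos\psi}\sin\vartheta+\e^{\beta\cos2\psi}\sin2\vartheta=0$, that is,
when
\[
\cos\psi-\cos2\psi=\beta^{-1}\log(-2\cos\vartheta).
\]
The left side has a simple zero at $2\pi/3$. For large $\beta$ there is
therefore a solution with $\psi\to2\pi/3$.

In angular coordinates the linearization is
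$Z_i\dot\eta_i=\sum_{j\ne i}c_{|i-j|}(\eta_j-\eta_i)$, where
\[
c_l=\e^{\beta\cos l\psi}\bigl(\cos l\vartheta+\beta\sin l\psi\,\sin l\vartheta\bigr),
\qquad l=1,2 .
\]
At $\psi=2\pi/3$ both sines are positive for $l=1$ and both are negative for
$l=2$. So $c_1,c_2>0$ for large $\beta$. Then $\sum_iZ_i\eta_i^2$ decreases
strictly at every nonzero point of $E=\{\sum_iZ_i\eta_i=0\}$, and $J$ is Hurwitz
on $E$. The remaining direction is global rotation.

For $\vartheta=2\pi/3$ take $\psi=2\pi/3$. Then $\omega\equiv2\pi/3\pmod{2\pi}$
and $c_1=c_2=\e^{-\beta/2}(3\beta/4-1/2)$, which is positive for $\beta>2/3$.
\end{proof}

\subsection{One triangle in each rotation plane}

We use the following first-order perturbation formula
\cite[Section II.2.3]{kato}. Suppose that
$M(\varepsilon)=M_0+\varepsilon M_1+O(\varepsilon^2)$ is analytic and that
$\lambda$ is a semisimple eigenvalue of $M_0$ with spectral projection $\Pi$.
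Then the eigenvalues of $M(\varepsilon)$ near $\lambda$ are
$\lambda+\varepsilon\lambda'+o(\varepsilon)$, where $\lambda'$ runs over the
eigenvalues of $\Pi M_1\Pi$ on the range of $\Pi$. All maps below are regarded
as real-linear.

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
By Kronecker's theorem, every tail of $(R_p)_{p=1,2,\dots}$ is dense in the
diagonal unitary matrices. By Lemma~\ref{lem:trap}, it therefore suffices to
find diagonal unitary matrices $R_{\ell j}$ for which $x^\triangle$ is an
equilibrium and $J$ is Hurwitz on $E$ for all large $\beta$. For $r=1$ this was
done in the preceding proof. Assume $r\ge2$.

\emph{Step 1: the equilibrium.} Let $R_{\ell j}$ act as the identity on plane
$\ell$ and as multiplication by $\rho_j$ on every other plane, where
\[
\rho_0=\ii\e^{5\ii\varepsilon},\qquad\rho_1=\rho_2=\ii\e^{-\ii\varepsilon},
\]
and $\varepsilon>0$ will be fixed in Step 5. Then
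$\rho_j=b+c(\zeta^j+\zeta^{-j})$ with
\begin{equation}
b=\frac{\rho_0+2\rho_1}3=\ii-\varepsilon+O(\varepsilon^2),\qquad
c=\frac{\rho_0-\rho_1}3=-2\varepsilon+O(\varepsilon^2).
\label{eq:bc}
\end{equation}
Each $R_{\ell j}$ fixes $x^\triangle_{\ell j}$. The score between distinct tokens
is $-1/2$ within a plane and $0$ between planes, so all degrees equal
$Z=\e^\beta+2\e^{-\beta/2}+3(r-1)$. The weighted sum over a token's own triangle
is parallel to that token, and the sum over any other triangle is zero. Hence
$x^\triangle$ is an equilibrium.

\emph{Step 2: coordinates on $E$.} Let $\xi_{\ell j}^k\in\CC$ be the component in
plane $k$ of a tangent perturbation of token $(\ell,j)$. Write
\[
\xi^k_{\ell j}=u_{\ell k}+v_{\ell k}\zeta^j+w_{\ell k}\zeta^{-j}\quad(k\ne\ell),
\qquad
\xi^k_{kj}=\ii\eta_{kj}\zeta^j,\qquad
m_k=\frac13\sum_j\xi^k_{kj},
\]
with $\eta_{kj}$ real. The $(k,k)$ block of the condition defining $E$ is
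$\sum_j\eta_{kj}=0$. Under this constraint, $(\eta_{kj})_j\mapsto m_k$ is a
bijection onto $\CC$. The $(\ell,k)$ block, tested on $y$ in plane $\ell$ and $y'$
in plane $k$, is
\[
\re\bigl((v_{\ell k}y+w_{\ell k}\bar y)\bar y'\bigr)
=\re\bigl((v_{k\ell}y'+w_{k\ell}\bar y')\bar y\bigr).
\]
It holds for all $y,y'$ exactly when $v_{k\ell}=\bar v_{\ell k}$ and
$w_{k\ell}=w_{\ell k}$. Thus $E$ has coordinates $(X,m)$, where $m\in\CC^r$ and
$X$ consists of one quadruple
\[
(u,u',v,w)=(u_{\ell k},u_{k\ell},v_{\ell k},w_{\ell k})
\]
for each pair $\ell<k$.

\emph{Step 3: the Jacobian.} Self-interactions contribute nothing to $Z_iF_i$.
Interactions between distinct tokens of one triangle contribute
$O(\beta\e^{-\beta/2})$ to $ZJ$. For the remaining interactions the unprojected
force vanishes at $x^\triangle$, so the derivative of the tangent projection
drops out. The variation of this force on token $(\ell,i)$ has component
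$3\sum_{k\ne\ell}u_{k\ell}$ in plane $\ell$. Its component in plane $k\ne\ell$ is
\begin{equation}
3m_k+3\sum_{l\ne\ell,k}u_{lk}
+\beta\sum_j\zeta^j\Bigl[\re\bigl(\rho_i\xi^k_{\ell i}\zeta^{-j}\bigr)
+\re\bigl(\rho_j\xi^\ell_{kj}\zeta^{-i}\bigr)\Bigr],
\label{eq:force}
\end{equation}
where the bracket is the variation of the score. Expand
$\rho_j\xi^k_{\ell j}=\tilde u_{\ell k}+\tilde v_{\ell k}\zeta^j
+\tilde w_{\ell k}\zeta^{-j}$. Suppressing the indices,
\[
\tilde u=bu+c(v+w),\qquad\tilde v=bv+c(u+w),\qquad\tilde w=bw+c(u+v).
\]
The last term of \eqref{eq:force} then equals
\[
\frac{3\beta}2\Bigl[\tilde u_{\ell k}
+\bigl(\tilde v_{\ell k}+\overline{\tilde v_{k\ell}}\bigr)\zeta^i
+\bigl(\tilde w_{\ell k}+\tilde w_{k\ell}\bigr)\zeta^{-i}\Bigr].
\]
Within one plane, the average of the three tangent projections is half the
identity. Let $Um$ be the vector $X$ with $u_{\ell k}=m_k$ and $v=w=0$, so that
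$(U^\top X)_k=\sum_{\ell\ne k}u_{\ell k}$. We conclude that
\begin{equation}
\widetilde J:=\frac{2Z}{3\beta}J\big|_E=
\begin{pmatrix}M+O(\beta^{-1})&2\beta^{-1}U\\ \beta^{-1}U^\top&0\end{pmatrix}
+O(\e^{-\beta/2}),
\label{eq:block}
\end{equation}
where $M$ acts on each quadruple by
\begin{equation}
M\begin{pmatrix}u\\u'\\v\\w\end{pmatrix}=
\begin{pmatrix}
bu+c(v+w)\\
bu'+c(\bar v+w)\\
(b+\bar b)v+c(u+w)+\bar c(\bar u'+\bar w)\\
2bw+c(u+u'+v+\bar v)
\end{pmatrix}.
\label{eq:M}
\end{equation}

\emph{Step 4: the fast modes.} At $\varepsilon=0$, $M$ multiplies $(u,u')$ by
$\ii$, $v$ by $0$, and $w$ by $2\ii$. These three blocks are semisimple and have
disjoint spectra. By \eqref{eq:bc}, the corresponding diagonal blocks of
$\dd M/\dd\varepsilon$ at $0$ are $-I$, $-2I$, and $-2I$. Every eigenvalue of $M$
thus has real part $-\varepsilon+o(\varepsilon)$ or
$-2\varepsilon+o(\varepsilon)$, and $M$ is Hurwitz for small $\varepsilon>0$.

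\emph{Step 5: the slow modes.} We show that $N=-2U^\top M^{-1}U$ is also Hurwitz.
We have $Nm=2U^\top X$, where $MX+Um=0$. In this system, divide the third
equation of each quadruple by $\varepsilon$. The resulting system is analytic at
$\varepsilon=0$, where it reads
\[
\ii u+m_k=0,\qquad\ii u'+m_\ell=0,\qquad
v+u+w+\bar u'+\bar w=0,\qquad w=0 .
\]
It has the unique solution $u=\ii m_k$, $u'=\ii m_\ell$, $w=0$,
$v=-\ii m_k+\ii\bar m_\ell$. Hence $X$ is analytic in $\varepsilon$. Since
$-1/b=\ii+\varepsilon+O(\varepsilon^2)$, the first equation gives
\[
u_{\ell k}=-\frac{m_k+c(v+w)}b
=(\ii-\varepsilon)m_k+2\varepsilon\bar m_\ell+O(\varepsilon^2|m|).
\]
The second equation gives the same formula with $k$ and $\ell$ exchanged.
Therefore
\[
\tfrac12(Nm)_k=(r-1)(\ii-\varepsilon)m_k
+2\varepsilon\sum_{\ell\ne k}\bar m_\ell+O(\varepsilon^2|m|).
\]
The conjugate-linear term anticommutes with multiplication by $\ii$. After
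complexification it exchanges the two eigenspaces of the unperturbed map, so it
has no first-order effect on the eigenvalues. The eigenvalues of $N/2$ are thus
$(r-1)(\pm\ii-\varepsilon)+o(\varepsilon)$. Fix $\varepsilon>0$ so small that both
$M$ and $N$ are Hurwitz.

\emph{Step 6: large $\beta$.} By \eqref{eq:block}, all but $2r$ eigenvalues of
$\widetilde J$ converge to those of $M$ as $\beta\to\infty$. The Schur complement
formula gives
\[
\beta^{4r}\det\bigl(\widetilde J-\beta^{-2}\lambda I\bigr)
\longrightarrow\det M\,\det(N-\lambda I),
\]
locally uniformly in $\lambda\in\CC$. By Rouch\'e's theorem, the remaining $2r$
eigenvalues, multiplied by $\beta^2$, converge to those of $N$. Hence $J$ is
Hurwitz on $E$ for all $\beta$ above a threshold depending only on $d$.
\end{proof}

\end{document}
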